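# An Elementary Proof of Synchronization of Pulse-Coupled Oscillators over Rooted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javed, Poveda and Chen showed that pulse-coupled oscillators with binary resets synchronize over every rooted digraph if each pulse is delivered independently with probability $p\in(0,1)$. Their proof uses the Lyapunov theory and invariance principles of hybrid systems. We give a short proof that uses only the update rule and elementary conditioning. For all thresholds in $(0,1]$, it yields uniform global asymptotic stability in probability and a geometric tail bound on the synchronization time. The original constants are recovered when all thresholds are below $1$ or when $p\le 1/2$. In the remaining case, a three-agent example shows that the original bound can fail, and we prove it with a corrected constant. The same argument gives fixed-time synchronization of the deterministic algorithm over rooted acyclic digraphs, for thresholds in $(0,1)$.

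## 1 Introduction

Consider $N\ge2$ pulse-coupled oscillators (PCOs), or agents, placed at the vertices of a directed graph (digraph). Agent $i$ carries a phase $\tau_i\in[0,1]$ that obeys

$$\dot\tau_i=1/T, \tag{1}$$

where $T>0$ is the common period. At phase $1$ the agent *fires*: it returns to $0$ and sends pulses along its out-edges. An agent $j$ that receives a pulse moves to $0$ if its phase is below a threshold $r_j\in(0,1]$, and to $1$ if its phase is above $r_j$. The goal is for all phases to agree modulo $1$.

Teel and Poveda [3, 4] proved that this rule synchronizes strongly connected digraphs when the thresholds are below $1/N$. Javed, Poveda and Chen [1] obtained network-independent thresholds on rooted acyclic digraphs, and showed that the deterministic rule can fail on other rooted digraphs. Their main result [1, Thm. 3] is that random delivery of pulses gives synchronization on every rooted digraph. They later treated a variant with one random decision per firing [2]. For other update rules on undirected graphs, random transmission had been shown to give synchronization by Klinglmayr et al. [5] and by Lyu [6].

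The proof in [1] uses a Lyapunov function, existence and non-Zeno theorems from [7], a measurability analysis of the set-valued jump map, and the Markov property. It also invokes the hybrid invariance principle, through [1, Thm. 1], and the stochastic invariance principle [8, Thm. 8]. None of these tools is needed here. Our contributions are as follows.

1. We prove stability by a sample-path inequality and obtain attractivity directly from the tail bound. This removes the invariance principles and the verification of their hypotheses.
2. We derive the tail bound from one observation: a set of agents that receives no pulse from outside runs freely until one of its members reaches $1$. Applied to the set of roots, it starts the synchronization. Applied to the layers of a tree, it advances the synchronization by one layer per period.
3. We correct the endpoint $r_j=1$, where [1, Thm. 1] and the constant in [1, Thm. 3] are false in general. The stability assertion of [1, Thm. 3] does hold there, and our proof covers it.

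Several ingredients are not ours. Waiting for a root, asking for repeated draws of a spanning tree, and inducting on depth come from [1]. So do the spacing of an agent's firings and the fact that jumps occupy no new point of the circle, which [1] attributes to [3]. The jump count in Lemma 1 is essentially [2, Lemma 3.1]. Passing from a conditional success probability to a geometric tail is classical [9, §10.11]. We prove every fact that we use.

Section 2 fixes the model. Sections 3 and 4 treat the deterministic and stochastic algorithms, and Section 5 concludes.

**Notations.** We write $|x|_{\mathcal A}$ for the Euclidean distance from $x$ to a set $\mathcal A$, and $c_N$ for the vector with $N$ entries equal to $c$. We set $\underline r:=\min_i r_i$.

## 2 Preliminaries

### 2.1 Notions from Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,N\}$ without self-arcs. A *root* is a vertex from which every vertex can be reached, and $\mathcal G$ is *rooted* if it has one. Every in-neighbor of a root is a root. We identify spanning subgraphs with their edge sets.

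For rooted $\mathcal G$, let $\operatorname{dep}(\mathcal G)$ be the largest depth of a directed spanning tree, and let $d$ be the largest distance from a root to a vertex. For each root $o$, fix a spanning tree $\mathcal T_o$ by giving every other vertex one in-edge from a vertex closer to $o$. This tree has $N-1$ edges and no path longer than $d$. Some such tree has depth $d$, so $1\le d\le\operatorname{dep}(\mathcal G)$.

### 2.2 The Hybrid Model with Random Inputs

The state $\tau\in[0,1]^N$ flows by (1) while all phases are below $1$, and jumps otherwise. Each jump uses an edge set $v\subseteq\mathcal E$, called its *draw*. One agent $i$ with $\tau_i=1$ is selected and fires, so $\tau_i^+=0$. Each $j$ with $(i,j)\in v$ receives a pulse and moves to

$$\tau_j^+\in\begin{cases}\{0\}&\text{if }\tau_j<r_j\text{ or }r_j=1,\\ \{0,1\}&\text{if }\tau_j=r_j<1,\\ \{1\}&\text{if }\tau_j>r_j.\end{cases} \tag{2}$$

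All other phases are unchanged. Several jumps may occur in succession at one instant.

**Remark 1.** This is the jump map of [1], written out. There the map is defined on states with exactly one phase equal to $1$, and its graph is then closed. The closure lets any agent at $1$ be the one that fires. It gives a receiver at $1$ the left limit of its update rule, which is $1$ if $r_j<1$ and $0$ if $r_j=1$.

We write $\tau(t,k)$ for the state of a solution at time $t$ after $k$ jumps. A solution is *maximal* if it cannot be extended, and *complete* if its domain is unbounded. It is *uniformly non-Zeno* if it makes boundedly many jumps in the time intervals of some fixed length.

In the deterministic algorithm every draw is $\mathcal E$. In the stochastic algorithm the draws $\mathbf v_1,\mathbf v_2,\dots$ are independent, and each contains each edge independently with probability $p$.

Let $\mathcal F_k:=\sigma(\mathbf v_1,\dots,\mathbf v_k)$. A *random solution* has solutions as its sample paths, and its portion before jump $k+1$ is $\mathcal F_k$-measurable. Selections may therefore depend on past and current draws, but not on future ones. In particular, the time $t_k$ of jump $k$ and the state $y_k$ just before it are $\mathcal F_{k-1}$-measurable.

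### 2.3 Stability Notions

The synchronization set and its hitting time are

$$\mathcal A_s:=([0,1]\cdot1_N)\cup\{0,1\}^N,\qquad \mathbf T^*:=\inf\{t:\tau(t,k)\in\mathcal A_s\text{ for some }k\}.$$

**Definition 1** ([1]). The triplet $(p,r,\mathcal G)$ is a *sync-triplet* if the following hold.

- (a) A nontrivial random solution exists from every initial state, and every maximal one is almost surely complete and uniformly non-Zeno.
- (b) For all $\varepsilon,\eta>0$ there is $\delta>0$ such that every random solution with $|\tau(0,0)|_{\mathcal A_s}\le\delta$ satisfies
$$\mathbb P\big(|\tau(t,k)|_{\mathcal A_s}<\varepsilon\text{ for all }(t,k)\big)\ge1-\eta.$$
- (c) For all $\delta,\eta>0$ there is $\varepsilon>0$ for which the conclusion of (b) holds.
- (d) For all $\varepsilon,\eta>0$ there is $\gamma$ such that every random solution satisfies
$$\mathbb P\big(|\tau(t,k)|_{\mathcal A_s}<\varepsilon\text{ whenever }t+k\ge\gamma\big)\ge1-\eta.$$

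Items (b)–(d) say that $\mathcal A_s$ is uniformly globally asymptotically stable in probability.

For the deterministic algorithm, $(r,\mathcal G)$ is a *sync-pair* if the analogue of (a) holds and all solutions satisfy $|\tau(t,k)|_{\mathcal A_s}\le\beta(|\tau(0,0)|_{\mathcal A_s},t+k)$ for one function $\beta$ of class $\mathcal{KL}$.

## 3 Deterministic Resetting Algorithms

### 3.1 Properties of All Solutions

The three lemmas below hold for every digraph, every $r\in(0,1]^N$ and every sequence of draws.

**Lemma 1.** *A solution makes at most $N(\lambda/\underline r+1)$ jumps in a closed time interval of length $\lambda T$. Maximal solutions are defined for all $t\ge0$, and Definition 1(a) holds.*

**Proof:** After firing, agent $i$ is at $0$, and no jump can raise its phase while that phase is below $r_i$. Its firings are therefore at least $r_iT$ apart, which gives the count.

A solution with bounded domain can always be continued: flow when possible, and otherwise fire the lowest-numbered agent at $1$, resolving ties in (2) to $0$. This rule is measurable and uses only the current state and draw, so it also constructs and extends random solutions. By the count, a complete solution is unbounded in $t$. ∎

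**Lemma 2.** *If a solution is within distance $\delta\ge0$ of $\mathcal A_s$ at some point, it stays within distance $2\sqrt N\,\delta$ afterwards. In particular, it never leaves $\mathcal A_s$.*

**Proof:** At the given point, all phases lie within $\delta$ of a common center on the circle $\mathbb R/\mathbb Z$. Flows preserve this property because they are rotations. Jumps preserve it because they move agents only to the point $0\equiv1$, which the firing agent already occupies.

Let $a\in[0,1)$ be such a center at a later point. If $\delta<a<1-\delta$, then $|\tau_i-a|\le\delta$ for all $i$. Otherwise every $\tau_i$ is within $2\delta$ of $\{0,1\}$. ∎

From now on solutions are maximal. Let $\tau(t^+)$ be the state after all jumps at time $t$. It lies in $[0,1)^N$, and jumps move phases only into $\{0,1\}$. Hence

$$\tau_i(t,k)\in\{0,1\}\text{ for some }k\quad\Longrightarrow\quad\tau_i(t^+)=0. \tag{3}$$

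We say that an agent *arrives* at time $t$ if its phase is $1$ before the first jump at time $t$.

**Lemma 3.** *Let $\emptyset\ne B\subseteq\mathcal V$, let $t\ge0$, and put $t':=t+(1-\max_{i\in B}\tau_i(t^+))T$. Suppose that no pulse enters $B$ from outside during $(t,t')$. Then the phases in $B$ only flow during $(t,t')$, and the agents attaining the maximum arrive at time $t'$.*

**Proof:** The first jump in $(t,t')$ to change a phase in $B$ would have to be a firing in $B$. But flow alone brings no member of $B$ to $1$ before $t'$. ∎

### 3.2 Synchronization over Rooted Acyclic Digraphs

By (2), a pulse can move an agent with $\tau_j=r_j=1$ to $0$ before it fires. To prevent this, for an edge set $\mathcal T$ and a state $y$ define

$$\mathcal T[y]:=\mathcal T\setminus\{(i,j):y_j=r_j=1\}.$$

If $r\in(0,1)^N$, this is just $\mathcal T$.

**Proposition 1.** *Let $\mathcal T\subseteq\mathcal E$ be a rooted acyclic spanning subgraph, with root $o$ and no path longer than an integer $h$. Suppose that $o$ arrives at time $s$, and that every jump $k$ in the time interval $[s,s+(h-1)T]$ has draw $\mathcal T[y_k]$. Then all phases are $0$ after the jumps at time $s+(h-1)T$.*

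**Proof:** Let $B_\ell$ be the set of vertices at which no path of $\mathcal T$ longer than $\ell$ ends. Then $\{o\}=B_0\subseteq\dots\subseteq B_h=\mathcal V$. Every vertex other than $o$ has an in-neighbor in $\mathcal T$, and the in-neighbors in $\mathcal T$ of vertices of $B_{\ell+1}$ lie in $B_\ell$.

Put $s_\ell:=s+\ell T$. Suppose that $\ell\le h-1$ and all agents of $B_\ell$ arrive at $s_\ell$, as is the case for $\ell=0$. Under the given draws no pulse moves an agent from $1$ to $0$, so they all fire at $s_\ell$. When one fires, each of its out-neighbors in $\mathcal T$ either receives the pulse or is already at $1$. By (3), all of $B_{\ell+1}$ is at $0$ at $s_\ell^+$.

If $\ell=h-1$, this is the assertion. Otherwise, since no edge of $\mathcal T$ enters $B_{\ell+1}$ from outside, Lemma 3 shows that all of $B_{\ell+1}$ arrives at $s_{\ell+1}$, and the induction continues. ∎

We record [1, Thm. 1] for thresholds below $1$, although Section 4 does not use it.

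**Theorem 1.** *If $\mathcal G$ is rooted acyclic and $r\in(0,1)^N$, then $(r,\mathcal G)$ is a sync-pair. Every solution of the deterministic algorithm lies in $\mathcal A_s$ for all $t>\operatorname{dep}(\mathcal G)T$.*

**Proof:** A longest path starts at the root and extends to a spanning tree, so its length is at most $h:=\operatorname{dep}(\mathcal G)$. By Lemma 3, the root arrives at some time $s\le T$. Proposition 1 with $\mathcal T=\mathcal E$, followed by Lemma 2, gives the second assertion.

By Lemma 1, $t+k>\gamma:=hT+N(h/\underline r+1)$ forces $t>hT$. Lemmas 1 and 2 now give the first assertion, with $\beta(a,u):=2\sqrt N\,a\max\{0,\gamma+1-u\}$. ∎

## 4 Stochastic Resetting Algorithms

### 4.1 Almost Sure Global Synchronization

Let $m$ be the number of agents with $r_i=1$, and put

$$q:=p^{N-1}(1-p)^{|\mathcal E|-N+1},\qquad \hat q:=q\,\min\Big\{1,\frac{1-p}{p}\Big\}^{m}.$$

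**Theorem 2.** *Let $p\in(0,1)$ and $r\in(0,1]^N$, and let $\mathcal G$ be rooted. Then $(p,r,\mathcal G)$ is a sync-triplet, and every maximal random solution satisfies*

$$\mathbb P(\mathbf T^*>n\,dT)\le\big(1-\hat q^{\,dN/\underline r}\big)^n,\qquad n=1,2,\dots \tag{4}$$

*In particular, if $r\in(0,1)^N$ or $p\le1/2$, then*

$$\mathbb P(\mathbf T^*>nT^*)\le\rho^n,\qquad T^*:=(\operatorname{dep}(\mathcal G)+1)T,\quad \rho:=1-q^{\operatorname{dep}(\mathcal G)N/\underline r}. \tag{5}$$

Inequality (5) is the bound stated in [1, Thm. 3].

**Proof:** Fix $t\ge0$. Let $K$ be the least $k$ such that $t_k>t$ and some root is at $1$ in $y_k$. Let $\mathbf o$ be the lowest-numbered such root. No edge enters the set of roots from outside. Hence, by Lemma 3, $s:=t_K\le t+T$ and $K$ is the first jump at time $s$.

By Lemma 1, the number of jumps in $[s,s+(d-1)T]$ is at most

$$N\big((d-1)/\underline r+1\big)\le dN/\underline r,$$

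and thus at most $L:=\lfloor dN/\underline r\rfloor$. For $k\ge1$ and a root $o$, define

$$A_{k,o}:=\{\mathbf T^*>t,\ K=k,\ \mathbf o=o\},\qquad E_{k,o}:=\{\mathbf v_l=\mathcal T_o[y_l]\text{ for }k\le l<k+L\}.$$

On $A_{k,o}\cap E_{k,o}$, Proposition 1 with $h=d$ gives $\mathbf T^*\le s+(d-1)T\le t+dT$.

A draw equals $\mathcal T_o$ with probability $q$. The set $\mathcal T_o[y]$ omits at most $m$ edges of $\mathcal T_o$, and each omission multiplies the probability by $(1-p)/p$. Since $y_l$ is $\mathcal F_{l-1}$-measurable and $\mathbf v_l$ is independent of $\mathcal F_{l-1}$,

$$\mathbb P\big(\mathbf v_l=\mathcal T_o[y_l]\mid\mathcal F_{l-1}\big)\ge\hat q.$$

The event $A_{k,o}$ is determined by the path before jump $k$, so it belongs to $\mathcal F_{k-1}$. Conditioning $L$ times gives $\mathbb P(A_{k,o}\cap E_{k,o})\ge\hat q^L\,\mathbb P(A_{k,o})$. The events $A_{k,o}$ partition $\{\mathbf T^*>t\}$, so summing yields

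$$\mathbb P(\mathbf T^*>t+dT)\le(1-\hat q^L)\,\mathbb P(\mathbf T^*>t).$$

Iteration from $t=0$ proves (4). If $m=0$ or $p\le1/2$, then $\hat q=q$, and (5) follows from $d\le\operatorname{dep}(\mathcal G)$.

It remains to check Definition 1. Item (a) is Lemma 1. Items (b) and (c) hold on every sample path, by Lemma 2, whenever $2\sqrt N\,\delta<\varepsilon$. For (d), choose $n$ so that the right side of (4) is at most $\eta$, and take

$$\gamma>ndT+N(nd/\underline r+1).$$

By Lemma 1, $t+k\ge\gamma$ forces $t>ndT$. On the event $\{\mathbf T^*\le ndT\}$, which has probability at least $1-\eta$, Lemma 2 places every such $\tau(t,k)$ in $\mathcal A_s$. ∎

**Remark 2.** In (4), one may replace $1/\underline r$ by $\min\{1/\underline r,N\}$, so the rate does not deteriorate as $\underline r\to0$. Indeed, as in Lemma 2, every phase at time $t$ is congruent modulo $1$ to some $\tau_i(0,0)+t/T$. Jump times therefore lie in at most $N$ residue classes modulo $T$. The interval $[s,s+(d-1)T]$ contains at most $dN$ such instants, each carrying at most $N$ jumps. Thus $L=dN^2$ also works.

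### 4.2 A Negative Result at Threshold One

The statements in [1] allow all $r\in(0,1]^N$. The next example shows that the extra hypotheses in Theorem 1 and in (5) cannot simply be dropped.

**Proposition 2.** *Let $\mathcal G$ be the path $1\to2\to3$, and let $r=(1,1,1)$. The deterministic algorithm has a maximal solution that never synchronizes. For $p=0.99$, the stochastic algorithm has a maximal random solution that violates (5).*

**Proof:** Start from $(0,0,1/2)$ and always fire the lowest-numbered agent at $1$. Agents 1 and 2 arrive together at times $T,2T,\dots$, and agent 1 fires first. If that draw contains $(1,2)$, then by (2) agent 2 moves to $0$ without firing. As long as this keeps happening, agent 3 receives nothing and stays half a turn from agent 1. In the deterministic algorithm it happens forever.

In the stochastic algorithm it happens at $T$, $2T$ and $3T$ with probability $p^3$, and then $\mathbf T^*\ge4T$. Here $T^*=3T$ and $\rho=1-p^{12}$. For $p=0.99$ we get $\mathbb P(\mathbf T^*>T^*)>0.97$, whereas $\rho<0.12$. ∎

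**Remark 3.** One could alter the model so that a receiver at $1$ always stays at $1$. The proofs above then apply with $\mathcal T[y]:=\mathcal T$. They give Theorem 1 and (5) for all $r\in(0,1]^N$ and $p\in(0,1)$.

## 5 Conclusions

Synchronization of randomly triggered PCOs with binary resets over rooted digraphs follows from three sample-path facts, one induction and one conditioning argument. This proves the stability assertion of [1, Thm. 3] for its whole parameter range. It also proves the stated tail bound unless some threshold equals $1$ and $p>1/2$. In that case the stated bound can fail, and (4) replaces it.
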